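\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage{fullpage}

\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\hatS}{\hat S}
\newcommand{\ii}{^{(i)}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\fH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{On the Complexity of Parallel Coordinate Descent\\ with Rare Fully Parallel Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tappenden, Tak\'a\v{c} and Richt\'arik \cite{TTR} proved that the parallel coordinate descent method (PCDM) minimizes a convex composite function at the expected rate $1/(1+\alpha k)$, where $\alpha$ is the probability that a block is updated. We raise the exponent in this rate from $1$ to $s=\log_2(1+\sqrt2)\approx1.2716$, for any number of blocks and any proper sampling, without momentum and without further assumptions on the objective. The stepsizes follow a predetermined schedule, and a few iterations update every block. These iterations add at most one percent to the number of block updates. In the strongly convex case the dependence on the condition number falls from $\kappa$ to $\kappa^{1/s}$, and a schedule that does not know the stopping time attains the exponent $2s/(1+s)\approx1.1195$ at every iteration. For uniform samplings of fixed cardinality, both exponents in the convex case are optimal among deterministic schedules.
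\end{abstract}

\section{Introduction}

Randomized block coordinate descent is a standard tool for problems with very many variables. Its iterations are cheap, they can be spread over many processors, and their stepsizes are governed by the curvature along a few blocks, which can be far smaller than the global curvature. We consider the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^N}F(x)=f(x)+\Psi(x),
\end{equation}
in which $f$ is convex and differentiable and $\Psi$ is convex and block separable.

The Parallel Coordinate Descent Method (PCDM) of Richt\'arik and Tak\'a\v{c} \cite{RT16} draws a random set $\hatS$ of blocks and updates them by minimizing an Expected Separable Overapproximation (ESO) with parameter $v$. If each block is drawn with probability $\alpha$, the main theorem of Tappenden, Tak\'a\v{c} and Richt\'arik \cite[Theorem~3]{TTR} gives
\begin{equation}\label{eq:old}
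\Exp[F(x_k)-F_*]\le\frac1{1+\alpha k}\Big(\frac12\|x_0-x_*\|_v^2+F(x_0)-F_*\Big),
\end{equation}
as well as a linear rate under strong convexity. We ask how much faster the same update becomes when its stepsize and its degree of parallelism may vary from one iteration to the next, at essentially the same total cost.

\subsection{Brief literature review}

The complexity of serial randomized coordinate descent was studied in \cite{Nesterov,RT14,LuXiao}, and \eqref{eq:old} extends the bound of Lu and Xiao \cite{LuXiao} to parallel updates. Salzo and Villa \cite{SV} later allowed arbitrary samplings and stepsizes up to twice as large. They and Lee and Wright \cite{LW} obtained the rate $o(1/k)$ on each fixed problem, and \cite{LW} shows that this cannot be strengthened to $O(1/k^{1+\epsilon})$. The rate $O(1/(\alpha k)^2)$ is attained by different algorithms, which carry momentum sequences \cite{FR,LLX}.

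For gradient descent, Altschuler and Parrilo \cite{AP1,AP2} showed that stepsizes alone give the \emph{silver rate} $k^{-s}$. Their recursive gluing argument was developed into concatenation rules by Zhang and Jiang \cite{ZJ} and by Grimmer, Shu and Wang \cite{GSW}. Bok and Altschuler \cite{BA} proved the silver rate for the proximal gradient method, which is the case $\alpha=1$ of our setting and the closest earlier result. For smooth problems, Zhang, Lee, Du and Chen \cite{ZLDC} obtained the exponent $2s/(1+s)$ at all iterations. Both exponents are optimal for deterministic predetermined stepsizes \cite{YL,JH}, although random stepsizes can beat the silver exponent \cite{GSWrand}.

These proofs use exact gradient steps, and they compare each iterate with later ones, which cannot be done directly when the later iterates depend on future samples. Long steps have also been studied for least squares with two blocks \cite{PY} and for stochastic gradient methods \cite{BZZ}. Neither work covers PCDM.

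\subsection{Summary of contributions}

Throughout the paper
\[
\sigma=1+\sqrt2,\qquad s=\log_2\sigma,\qquad q=\frac1s\approx0.7864,\qquad r=\frac{2s}{1+s},\qquad \lambda=\log^2\frac e\alpha .
\]
\begin{enumerate}
\item \textbf{A faster rate, with an exponent independent of the number of blocks.} We obtain the silver rate for PCDM, with no logarithmic factor in the number of iterations. Table~\ref{tab} compares our bounds with those of \cite{TTR}. The sampling need not be uniform.
\item \textbf{Weaker dependence on the initial gap.} When the number of iterations is fixed in advance, the coefficient of $F(x_0)-F_*$ in the convex bound decays geometrically.
\item \textbf{A guarantee at every iteration.} A single infinite schedule, depending only on $\alpha$, has exponent $r$.
\item \textbf{Optimality of the exponents.} A reduction to the lower bounds of \cite{JH} shows that $s$ and $r$ cannot be increased for deterministic schedules (Theorem~\ref{thm:lower}).
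\end{enumerate}

\begin{table}[h!]\centering
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{|l|c|c|c|}
\hline
$F$ & Tappenden et al.\ \cite{TTR} & This paper & Theorem\\\hline
C, given $k$ & $\dfrac{R^2+\xi_0}{1+\alpha k}$ & $\dfrac{\lambda^{s-1}(R^2+e^{-\alpha k/2}\xi_0)}{(1+\alpha k)^{s}}$ & \ref{thm:main}(i)\\\hline
SC & $\dfrac{\kappa}{\alpha}\log\dfrac1\epsilon$ & $\dfrac{\lambda^{1-q}\kappa^{q}}{\alpha}\log\dfrac1\epsilon$ & \ref{thm:main}(ii)\\\hline
C, all $k$ & $\dfrac{R^2+\xi_0}{1+\alpha k}$ & $\dfrac{R^2+\xi_0}{(1+\alpha k)(1+\alpha^2k/\lambda^2)^{r-1}}$ & \ref{thm:main}(iii)\\\hline
\end{tabular}
\caption{Bounds for a uniform sampling, up to absolute constants, with $R=\|x_0-x_*\|_v$, $\xi_0=F(x_0)-F_*$ and $\kappa=1+1/(\mu_f+\mu_\Psi)$. The convex rows (C) give the expected error. The strongly convex row (SC) gives the number of iterations needed for relative accuracy $\epsilon$.}
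\label{tab}
\end{table}

\subsection{Paper outline}

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:method} describes the method and states the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:hp} deduces high probability bounds. Section~\ref{sec:disc} contains the comparison with earlier rates, the lower bound, and the limitations of the results.

\section{Notation and assumptions}\label{sec:notation}

\subsection{Block structure}

A vector $x\in\R^N$ consists of blocks $x\ii\in\R^{N_i}$, $i=1,\dots,n$, and $\R^{N_i}$ carries a Euclidean norm $\|\cdot\|_{(i)}$. For $v\in\R^n_{++}$ we put $\|x\|_v^2=\sum_iv_i\|x\ii\|_{(i)}^2$. The vector $x_{[S]}$ is obtained from $x$ by setting the blocks outside $S$ to zero.

A \emph{sampling} $\hatS$ is a random subset of $\{1,\dots,n\}$. We assume that it is \emph{proper}, that is, $p_i=\Prob(i\in\hatS)>0$ for all $i$. It is \emph{uniform} if the $p_i$ are equal.

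\subsection{Assumptions and strong convexity}

\begin{assumption}\label{as:convex}
The function $f:\R^N\to\R$ is convex and differentiable, $\Psi(x)=\sum_i\Psi_i(x\ii)$ with each $\Psi_i$ proper, closed and convex, and $F$ has a minimizer $x_*$.
\end{assumption}

\begin{assumption}[ESO \cite{RT16,QR}]\label{as:eso}
There is $v\in\R^n_{++}$ such that, for all $x,h\in\R^N$,
\begin{equation}\label{eq:eso}
\Exp[f(x+h_{[\hatS]})]\le f(x)+\sum_{i=1}^np_i\Big(\langle(\nabla f(x))\ii,h\ii\rangle+\frac{v_i}2\|h\ii\|_{(i)}^2\Big).
\end{equation}
\end{assumption}

Define
\[
\alpha=\min_ip_i,\qquad w_i=\frac{\alpha v_i}{p_i},\qquad \|\cdot\|=\|\cdot\|_w .
\]
For a uniform sampling we have $\alpha=\Exp|\hatS|/n$ and $w=v$, and the assumptions are those of \cite{TTR}. We also write $F_*=F(x_*)$ and
\[
\xi(x)=F(x)-F_*,\qquad V_y(x)=\tfrac12\|x-y\|^2+F(x)-F(y),\qquad W(x)=V_{x_*}(x).
\]
Thus $W(x_0)$ is the bracket in \eqref{eq:old}.

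Let $\mu_f,\mu_\Psi\ge0$ be the strong convexity parameters of $f$ and $\Psi$ with respect to $\|\cdot\|$. If $\mu=\mu_f+\mu_\Psi>0$, then $\xi(x)\ge\frac\mu2\|x-x_*\|^2$, and so
\begin{equation}\label{eq:growth}
W(x)\le\kappa\,\xi(x),\qquad \kappa=1+1/\mu .
\end{equation}
The notation $A\lesssim A'$ means that $A\le CA'$ for an absolute constant $C$.

\section{Parallel coordinate descent method}\label{sec:method}

A \emph{schedule} is a deterministic list that assigns to each iteration a stepsize $\gamma_k\ge0$ and one of two labels, \emph{sampled} or \emph{full}. An iteration with $\gamma_k=0$ leaves the point unchanged.

\begin{algorithm}[H]
\caption{PCDM with a schedule}\label{alg}
\begin{algorithmic}[1]
\State choose $x_0\in\dom F$
\For{$k=0,1,2,\dots$}
\State if iteration $k$ is sampled, draw an independent copy $S_k$ of $\hatS$ and set $\bar v=v$
\State if iteration $k$ is full, set $S_k=\{1,\dots,n\}$ and $\bar v=w$
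\For{$i\in S_k$ (in parallel)}
\State $h\ii\gets\arg\min_{t}\big\{\langle(\nabla f(x_k))\ii,t\rangle+\frac{\bar v_i}{2\gamma_k}\|t\|_{(i)}^2+\Psi_i(x_k\ii+t)\big\}$
\EndFor
\State $x_{k+1}\gets x_k+h_{[S_k]}$
\EndFor
\end{algorithmic}
\end{algorithm}

The method evaluates no function values, and only $x_k$ is carried from one iteration to the next.

\subsection{Sampling and step-length}

We call a sampled step \emph{short} if $\gamma_k\le1$, and a \emph{unit step} if $\gamma_k=1$. The method of \cite{TTR} takes only unit steps. A full step costs more than a sampled one, so we ration the full steps.

\begin{definition}
A schedule is \emph{economical} if all its sampled steps are short and, for every $k$, at most $\alpha k/100$ of its first $k$ steps are full.
\end{definition}

Since $n\alpha\le\Exp|\hatS|$, the first $k$ iterations of an economical schedule perform at most $1.01\,k\,\Exp|\hatS|$ block updates in expectation. Iteration counts can therefore be compared directly with those of \cite{TTR}. A concatenation of economical schedules is economical.

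\subsection{Complexity of PCDM}

Our main result follows. The schedules are constructed explicitly in its proof.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following statements hold under Assumptions~\ref{as:convex} and~\ref{as:eso}.
\begin{itemize}
\item[(i)] For all integers $K\ge0$ and $0\le m\le\alpha K/\lambda$ there is an economical schedule with at most $m$ full steps, depending only on $(\alpha,K,m)$, such that
\begin{equation}\label{eq:main1}
\Exp[F(x_K)-F_*]\le\frac{C}{(1+\alpha K)(1+m)^{s-1}}\Big(\frac12\|x_0-x_*\|^2+e^{-\alpha K/2}\xi(x_0)\Big).
\end{equation}
For $m=\lfloor\alpha K/\lambda\rfloor$ the factor in front of the bracket is at most $2C\lambda^{s-1}(1+\alpha K)^{-s}$.
\item[(ii)] If $\mu_f+\mu_\Psi>0$, then for every $K\ge0$ there is an economical schedule, depending only on $(\alpha,K,\kappa)$, such that
\begin{equation}\label{eq:main2}
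\Exp[F(x_K)-F_*]\le3\exp\Big(-\frac{\alpha K}{C\lambda^{1-q}\kappa^q}\Big)W(x_0).
\end{equation}
\item[(iii)] There is an infinite economical schedule, depending only on $\alpha$, such that for all $k\ge0$
\begin{equation}\label{eq:main3}
\Exp[F(x_k)-F_*]\le\frac{C\,W(x_0)}{(1+\alpha k)(1+\alpha^2k/\lambda^2)^{r-1}}.
\end{equation}
\end{itemize}
\end{theorem}

\section{Proof of the main result}\label{sec:proof}

We join runs of short steps by long full steps along a binary tree, as in the silver schedule \cite{AP2}. Randomness creates three difficulties.
\begin{itemize}
\item The end of a run cannot serve as a comparison point for that run. We use its mean instead (Lemma~\ref{lem:glue}).
\item A run of sampled steps satisfies the inequality needed for gluing only approximately. We make the loss small by letting the stepsizes decay at the end of the run (Lemma~\ref{lem:base}).
\item A loss that is the same at all leaves is amplified at every level of the tree. We give each node its own precision, and cut the tree wherever the required precision becomes too high (Lemma~\ref{lem:tree}).
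\end{itemize}

After a block diagonal change of variables we may assume that $\|\cdot\|$ is the standard Euclidean norm. Each iterate takes finitely many values, all in $\dom F$, so all expectations are finite.

\subsection{Estimates for a single step}

Apply Jensen's inequality to the left side of \eqref{eq:eso} and put $u\ii=p_ih\ii$. This gives
\begin{equation}\label{eq:smooth}
f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\tfrac1{2\alpha}\|u\|^2 .
\end{equation}
As $f$ is convex, $\nabla f$ is therefore $1/\alpha$-Lipschitz. For $x\in\dom F$ define
\[
\fH(x,z)=f(x)+\langle\nabla f(x),z-x\rangle+\tfrac12\|z-x\|^2+\Psi(z),\qquad D(x)=F(x)-\min_z\fH(x,z)\ge0 .
\]
If $\Psi=0$, then $D=\frac12\|\nabla f\|^2$. In general $F-D$ is the forward--backward envelope \cite{PB}.

\begin{lemma}\label{lem:step}
Let $x,y\in\dom F$. Let $x_+$ result from a short step with stepsize $\gamma$ at $x$, and put $\delta=F(x)-\Exp F(x_+)$. Then
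\begin{align}
\delta&\ge\alpha\gamma(2-\gamma)D(x),\label{eq:descent}\\
\tfrac12\Exp\|x_+-y\|^2+\alpha\gamma(F(x)-F(y))&\le\tfrac12\|x-y\|^2+\gamma\delta,\label{eq:short}\\
\Exp D(x_+)&\le D(x)+5\alpha^{-2}\delta.\label{eq:drift}
\end{align}
If $z$ results from a full step with stepsize $\gamma\ge1$ at $x$, then
\begin{align}
\tfrac12\|z-y\|^2+\gamma(F(x)-F(y))&\le\tfrac12\|x-y\|^2+\gamma^2D(x),\label{eq:full}\\
F(z)&\le F(x)+\gamma^2D(x)/\alpha.\label{eq:rise}
\end{align}
\end{lemma}

\begin{proof}
The case $\gamma=0$ is trivial, so let $\gamma>0$. Put $|t|_i^2=v_i\|t\|_{(i)}^2$ and
\[
\ell_i(t)=\langle(\nabla f(x))\ii,t\rangle+\Psi_i(x\ii+t)-\Psi_i(x\ii).
\]
Each $\ell_i$ is convex, $\ell_i(0)=0$, and $\sum_i\ell_i(y\ii-x\ii)\le F(y)-F(x)$. Let $h_i(\gamma)$ minimize $\ell_i(t)+\frac1{2\gamma}|t|_i^2$, let $-D_i(\gamma)$ be the minimum, and put $P_i(\gamma)=\frac1{2\gamma}|h_i(\gamma)|_i^2$. Then $D(x)=\sum_iD_i(p_i/\alpha)$. By strong convexity,
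\begin{equation}\label{eq:three}
\ell_i(t)+\tfrac1{2\gamma}|t|_i^2\ge-D_i(\gamma)+\tfrac1{2\gamma}|t-h_i(\gamma)|_i^2\qquad\text{for all }t.
\end{equation}
We record three facts.
\begin{itemize}
\item[(a)] $P_i(\gamma)\le D_i(\gamma)$. This is \eqref{eq:three} with $t=0$.
\item[(b)] $D_i(c\gamma)\le cD_i(\gamma)$ for $c\ge1$ (compare \cite{KNS}). To see this, test the problem defining $D_i(\gamma)$ at $t=h_i(c\gamma)/c$ and use the convexity of $\ell_i$.
\item[(c)] $\gamma(2-\gamma)D_i(1)\le D_i(\gamma)+(1-\gamma)P_i(\gamma)$ for $\gamma\le1$. Indeed, adding $\frac12(1-\frac1\gamma)|t|_i^2$ to \eqref{eq:three} and minimizing both sides gives $\gamma D_i(1)\le\gamma D_i(\gamma)+(1-\gamma)P_i(\gamma)$. Multiply by $2-\gamma$ and use $(1-\gamma)^2P_i(\gamma)\le(1-\gamma)^2D_i(\gamma)$.
\end{itemize}

\emph{Full step.} Block $i$ moves by $h_i(\gamma p_i/\alpha)$, and $\sum_iD_i(\gamma p_i/\alpha)\le\gamma D(x)$ by (b). Summing \eqref{eq:three} at these stepsizes with $t=y\ii-x\ii$ gives \eqref{eq:full}. The choice $y=x$ gives
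\begin{equation}\label{eq:len}
\|z-x\|^2\le2\gamma^2D(x).
\end{equation}
Since $\ell_i(z\ii-x\ii)\le0$, inequalities \eqref{eq:smooth} and \eqref{eq:len} yield \eqref{eq:rise}.

\emph{Short step.} By \eqref{eq:eso} and the separability of $\Psi$,
\begin{equation}\label{eq:delta}
\delta\ge\sum_ip_i\big(D_i(\gamma)+(1-\gamma)P_i(\gamma)\big)\ge\alpha\sum_iD_i(\gamma).
\end{equation}
The first inequality and (c) give $\delta\ge\gamma(2-\gamma)\sum_ip_iD_i(1)$, and (b) then gives \eqref{eq:descent}. Put $t_i=y\ii-x\ii$. Because $p_iw_i=\alpha v_i$,
\[
\tfrac12\Exp\|x_+-y\|^2-\tfrac12\|x-y\|^2=\frac\alpha2\sum_i\big(|t_i-h_i(\gamma)|_i^2-|t_i|_i^2\big)\overset{\eqref{eq:three}}{\le}\alpha\gamma\sum_i\big(\ell_i(t_i)+D_i(\gamma)\big).
\]
With \eqref{eq:delta}, this proves \eqref{eq:short}.

It remains to prove \eqref{eq:drift}. Let $u=x_+-x$ and $g=u+\nabla f(x)-\nabla f(x_+)$, and let $\bar z$ and $\bar z_+$ minimize $\fH(x,\cdot)$ and $\fH(x_+,\cdot)$. The strong convexity of $\fH(x,\cdot)$ and the convexity of $f$ give
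\begin{align*}
\fH(x,\bar z)-\fH(x_+,\bar z_+)&\le\fH(x,\bar z_+)-\fH(x_+,\bar z_+)-\tfrac12\|\bar z_+-\bar z\|^2\\
&\le\langle g,\bar z_+-x_+\rangle+\tfrac12\|u\|^2-\tfrac12\|\bar z_+-\bar z\|^2\\
&\le\langle g,\bar z-x\rangle+\tfrac12\|g-u\|^2\\
&\le\tfrac2\alpha\|u\|\,\|\bar z-x\|+\tfrac1{2\alpha^2}\|u\|^2 .
\end{align*}
In the third line we wrote $\bar z_+-x_+=(\bar z_+-\bar z)+(\bar z-x)-u$ and maximized over $\bar z_+-\bar z$. Now $\Exp\|u\|^2=2\alpha\gamma\sum_iP_i(\gamma)\le2\gamma\delta$ by (a) and \eqref{eq:delta}, and $\|\bar z-x\|^2\le2D(x)\le2\delta/(\alpha\gamma)$ by \eqref{eq:len} and \eqref{eq:descent}. Hence
\[
\Exp D(x_+)-D(x)\le-\delta+4\alpha^{-3/2}\delta+\gamma\alpha^{-2}\delta\le5\alpha^{-2}\delta.\qedhere
\]
\end{proof}

By \eqref{eq:descent}, short steps do not increase $\Exp F$. For a unit step, \eqref{eq:short} with $y=x_*$ is the key inequality of \cite{LuXiao,TTR}:
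\begin{equation}\label{eq:unit}
\Exp W(x_+)\le W(x)-\alpha\xi(x).
\end{equation}
Summing it shows that $k$ unit steps give
\begin{equation}\label{eq:unitk}
\Exp W(x_k)\le W(x_0),\qquad \Exp\xi(x_k)\le W(x_0)/(1+\alpha k).
\end{equation}

\subsection{Main technical lemmas}

\paragraph{Ramps and jumps.}
A \emph{ramp of length $j$} consists of $j$ sampled steps with stepsizes $(1-\alpha)^{j-1},\dots,1-\alpha,1$. Inequality \eqref{eq:short} can be written as
\[
\Exp\big[\tfrac12\|x_+-y\|^2+\gamma(F(x_+)-F(y))\big]\le\tfrac12\|x-y\|^2+(1-\alpha)\gamma(F(x)-F(y)).
\]
This telescopes along a ramp. If the ramp leads from $z$ to $X$, then
\begin{equation}\label{eq:ramp}
\Exp V_y(X)\le\tfrac12\|z-y\|^2+(1-\alpha)^j(F(z)-F(y)).
\end{equation}
Geometrically growing epochs serve a similar purpose in variance reduction \cite{AY}.

For $a\ge2$ put $j=\lceil\alpha^{-1}\log(2a/\alpha)\rceil$. The \emph{jump} $\J(a)$ consists of one full step with stepsize $\gamma=a-1+(1-\alpha)^j$, followed by a ramp of length $j$. It has at most $\alpha^{-1}(2+\log(2a/\alpha))$ iterations. We let $\J(0)$ be the empty schedule.

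\begin{lemma}\label{lem:jump}
If $\J(a)$ leads from $x\in\dom F$ to $X$, then for all $y\in\dom F$
\begin{equation}\label{eq:jump}
\Exp V_y(X)+a(F(x)-F(y))\le V_y(x)+a^2D(x).
\end{equation}
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. Otherwise $\theta=(1-\alpha)^j\le\alpha/(2a)$, so $1\le\gamma\le a-\frac12$. By \eqref{eq:ramp}, \eqref{eq:full} and \eqref{eq:rise},
\[
\Exp V_y(X)\le\tfrac12\|x-y\|^2-(\gamma-\theta)(F(x)-F(y))+(1+\theta/\alpha)\gamma^2D(x).
\]
Here $\gamma-\theta=a-1$ and $(1+\theta/\alpha)\gamma^2\le(1+\frac1{2a})(a-\frac12)^2\le a^2$.
\end{proof}

\paragraph{Certified schedules.}
The next definition is modelled on the primitive schedules of \cite{ZJ} and the $s$-composable schedules of \cite{GSW}.

\begin{definition}
Let $B\ge2$ and $Q\ge0$. A finite schedule is \emph{$(B,Q)$-certified} if, for all $x,y\in\dom F$, its output $X$ from the starting point $x$ satisfies
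\begin{equation}\label{eq:cert}
\Exp\big[V_y(X)+(B-2)(F(X)-F(y))+Q\,D(X)\big]\le V_y(x).
\end{equation}
We call $B$ its \emph{size}.
\end{definition}

Taking $y=x_*$ in \eqref{eq:cert} gives
\begin{equation}\label{eq:certstar}
(B-1)\Exp\xi(X)+Q\,\Exp D(X)\le W(x).
\end{equation}
We shall also use a second comparison point. For a fixed $x$ and a random $X$, the point $y=\frac12(x+\Exp X)$ is deterministic, and Jensen's inequality gives
\begin{equation}\label{eq:mid}
\Exp\|X-y\|^2\ge\|x-y\|^2,\qquad F(y)\le\tfrac12\big(F(x)+\Exp F(X)\big).
\end{equation}
This leads to a stochastic counterpart of the concatenation rule \cite[Theorem~3.1]{ZJ}.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\pi_i$ be $(B_i,Q_i)$-certified for $i=1,2$, and let $a=0$ or $2\le a<B_2$. Put
\[
B=B_1+B_2+a-2,\qquad M=1+\frac{2(B-B_2)}{B_2-a}.
\]
If $Ma^2\le Q_1$, then the concatenation $\pi_1\J(a)\pi_2$ is $(B,MQ_2)$-certified.
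\end{lemma}

\begin{proof}
Condition on the output $z$ of $\pi_1$, and let $X$ be the final output. Put $\Delta=F(z)-\Exp F(X)$ and $Z=Q_2\Exp D(X)-a^2D(z)$. By \eqref{eq:jump} and \eqref{eq:cert}, for all $y\in\dom F$,
\begin{equation}\label{eq:g1}
\Exp\big[V_y(X)+(B_2-2)(F(X)-F(y))\big]+a(F(z)-F(y))+Z\le V_y(z).
\end{equation}
First take $y=\frac12(z+\Exp X)$. By \eqref{eq:mid},
\[
\Exp V_y(X)-V_y(z)\ge-\Delta,\qquad \Exp F(X)-F(y)\ge-\Delta/2,\qquad F(z)-F(y)\ge\Delta/2 .
\]
Hence $Z\le\frac12(B_2-a)\Delta$, and so $(M-1)Z\le(B-B_2)\Delta$.

Now let $y$ be arbitrary, and add $(B_1-2)(F(z)-F(y))$ to both sides of \eqref{eq:g1}. The left side becomes $\Exp[V_y(X)+(B-2)(F(X)-F(y))]+(B-B_2)\Delta+Z$, and its last two terms add up to at least $MZ$. Thus
\[
\Exp\big[V_y(X)+(B-2)(F(X)-F(y))+MQ_2D(X)\big]\le V_y(z)+(B_1-2)(F(z)-F(y))+Ma^2D(z).
\]
Take the expectation over $z$, use $Ma^2\le Q_1$, and apply \eqref{eq:cert} to $\pi_1$.
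\end{proof}

If $B_1=B_2$ is large and $Q_i=B_i^2$, the lemma permits $a\approx B_2/\sigma$ and returns $B\approx\sigma B_2$ and $Q\approx B^2$. This is the silver recursion. To start it, we need runs of sampled steps for which $Q/B^2$ is close to one.

\begin{lemma}[Runs of short steps]\label{lem:base}
Let $0<\zeta\le1$ and $B\ge10^4\lambda/\zeta^2$. There is a $(B,e^{-\zeta}B^2)$-certified schedule of short steps whose length lies between $(B-2)/\alpha$ and $2B/\alpha$.
\end{lemma}

\begin{proof}
\emph{Construction.} Put
\[
H=B-2,\quad \eta=\Big(\frac{\alpha\zeta}{100}\Big)^2,\quad \mathcal L=\log\frac1\eta,\quad \theta=\frac{\zeta}{20\mathcal L},\quad \beta(A)=\min\{1,\theta(A+\eta)\}.
\]
From $\mathcal L\le2\eta^{-1/2}$ we get $1/\theta\le0.4/\eta$. From $\log(1/\zeta)\le2(\zeta^{-1/2}-1)$ we get $\mathcal L^2\le100\lambda/\zeta$. Consequently
\begin{equation}\label{eq:params}
1/\theta+3\le1/\eta,\qquad 4\mathcal L/\theta\le B,\qquad 1/\theta\le H.
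\end{equation}
In this proof we number the steps \emph{backwards from the end}. Starting from $A_0=0$, define
\[
\gamma_j=\min\{\beta(A_{j-1}),\,(H-A_{j-1})/\alpha\},\qquad A_j=A_{j-1}+\alpha\gamma_j,
\]
until $A_\nu=H$. The schedule is $\gamma_\nu,\dots,\gamma_1$. Clearly $\nu\ge H/\alpha$. For $j<\nu$, either $\gamma_j=1$, or $A_{j-1}+\eta<1/\theta$ and $A_j+\eta=(1+\alpha\theta)(A_{j-1}+\eta)$. There are at most $H/\alpha$ indices of the first kind, and at most $1+2\mathcal L/\log(1+\alpha\theta)\le1+4\mathcal L/(\alpha\theta)$ of the second. By \eqref{eq:params}, $\nu\le2B/\alpha$.

Let $z_j$ be the iterate with $j$ steps still to go, so that $z_\nu=x$ and $z_0=X$. Put
\[
\psi_j=\Exp F(z_j)-\Exp F(X),\qquad I_j=\alpha\sum_{i=1}^j\gamma_i\psi_i,\qquad d=\Exp D(X).
\]
By \eqref{eq:descent}, $0=\psi_0\le\psi_1\le\dots\le\psi_\nu$. Let $y\in\dom F$ be a function of $z_j$. Summing \eqref{eq:short} over the last $j$ steps, whose stepsizes are at most $\beta(A_j)$, gives
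\begin{equation}\label{eq:tail}
\tfrac12\Exp\|X-y\|^2+A_j\Exp[F(X)-F(y)]+I_j\le\tfrac12\Exp\|z_j-y\|^2+\beta(A_j)\psi_j .
\end{equation}
For $j=\nu$ we have $\beta(A_\nu)=1$, and \eqref{eq:tail} is \eqref{eq:cert} with $I_\nu$ in place of $Qd$. So it suffices to prove that $I_\nu\ge e^{-\zeta}B^2d$.

\emph{The last few steps.} Let $j_0$ be the first index with $A_{j_0}\ge\eta$. For $i\le j\le j_0$ we have $\gamma_i\le\eta$ and $A_j\le2\eta$, and \eqref{eq:drift} gives $\Exp D(z_i)\ge d-5\alpha^{-2}\psi_j$. Summing \eqref{eq:descent} yields $\psi_j\ge(2-\eta)A_j(d-5\alpha^{-2}\psi_j)$. Therefore
\[
\psi_j\ge\frac{2-\eta}{1+20\eta/\alpha^2}A_jd\ge2e^{-21\eta/\alpha^2}A_jd .
\]
Since $2\alpha\gamma_jA_j\ge A_j^2-A_{j-1}^2$, it follows that
\begin{equation}\label{eq:start}
I_{j_0}\ge e^{-21\eta/\alpha^2}A_{j_0}^2\,d .
\end{equation}

\emph{Propagation to the whole run.} Take $y=\frac12(z_j+\Exp[X\mid z_j])$ in \eqref{eq:tail} and use \eqref{eq:mid} conditionally on $z_j$. This gives $I_j\le\frac12b_j\psi_j$, where $b_j=A_j+2\beta(A_j)$. We have $b_j-b_{j-1}\le(1+2\theta)\alpha\gamma_j$ and $2/(1+2\theta)\ge2-4\theta\ge1$. By Bernoulli's inequality,
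\[
I_{j-1}=I_j-\alpha\gamma_j\psi_j\le\Big(1-\frac{2\alpha\gamma_j}{b_j}\Big)I_j\le\Big(\frac{b_{j-1}}{b_j}\Big)^{2-4\theta}I_j .
\]
If $\beta(A_{j-1})=1$, then $b_j-b_{j-1}=\alpha\gamma_j$, and the same bound holds with exponent $2$. The remaining indices form an initial segment, on which $b_j\le1/\theta+3\le1/\eta$. Moreover $\eta\le b_{j_0}\le(1+4\theta)A_{j_0}$ and $b_\nu=B$. Chaining the inequalities for $j_0<j\le\nu$ gives
\[
\frac{I_\nu}{B^2}\ge\eta^{8\theta}\frac{I_{j_0}}{b_{j_0}^2}\overset{\eqref{eq:start}}{\ge}\exp\Big(-8\theta\mathcal L-8\theta-\frac{21\eta}{\alpha^2}\Big)d\ge e^{-\zeta}d.\qedhere
\]
\end{proof}

The next lemma shows how the losses $\zeta$ combine. The loss of the first schedule is damped by the factor $\sigma^{-2}$, while that of the second is passed on in full.

\begin{lemma}\label{lem:split}
Let $B\ge20$, $\zeta_1,\zeta_2\in(0,1]$ and $t=\zeta_1/(2\sigma)$. Put
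\begin{equation}\label{eq:split}
B_1=\Big(1+\frac{\sqrt2\,t}\sigma\Big)\frac B\sigma+2,\qquad B_2=\frac B\sigma,\qquad a=(1-\sqrt2\,t)\frac B{\sigma^2}.
\end{equation}
If $\pi_i$ is $(B_i,e^{-\zeta_i}B_i^2)$-certified for $i=1,2$, then $\pi_1\J(a)\pi_2$ is $(B,e^{-\zeta_2-\zeta_1/\sigma^2}B^2)$-certified. Moreover $e^{-\zeta_1}B_1^2\ge a^2$.
\end{lemma}

\begin{proof}
Since $\sqrt2\,t<0.3$, we have $2\le a<B_2$. The identity $\sigma^2=2\sigma+1$ gives $B_1+B_2+a-2=B$, and the multiplier in Lemma~\ref{lem:glue} is $M=(\sigma^2+t)/(1+t)\ge1$. Put
\[
\chi=\log(\sigma^2/M)=\log(1+t)-\log(1+t/\sigma^2).
\]
As $1-\sigma^{-2}=2/\sigma$, we have $2t/\sigma-t^2/2\le\chi\le2t/\sigma=\zeta_1/\sigma^2$. Hence
\begin{align*}
\log\frac{B_1^2}{Ma^2}&\ge\chi+2\log\Big(1+\frac{\sqrt2\,t}\sigma\Big)-2\log(1-\sqrt2\,t)\\
&\ge\Big(\frac{2t}\sigma-\frac{t^2}2\Big)+\Big(\frac{2\sqrt2\,t}\sigma-\frac{2t^2}{\sigma^2}\Big)+\big(2\sqrt2\,t+2t^2\big)\ge2\sigma t=\zeta_1 .
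\end{align*}
So $Ma^2\le e^{-\zeta_1}B_1^2$ and Lemma~\ref{lem:glue} applies. Finally, $Me^{-\zeta_2}B_2^2=e^{-\zeta_2-\chi}B^2$.
\end{proof}

\begin{lemma}[The tree]\label{lem:tree}
Put $c_0=6\cdot10^4$. There is an absolute constant $C_1\ge1$ with the following property. For all $B\ge\Lambda\ge c_0\lambda$ there is an economical $(B,B^2/3)$-certified schedule $\pi(B,\Lambda)$ with at most $C_1\Lambda^{1-q}B^q/\alpha$ iterations, of which at most $(B/\Lambda)^q-1$ are full.
\end{lemma}

\begin{proof}
\emph{Construction.} Each node of the tree has a height $j\ge0$, a size $B'$ and a precision $\omega\ge1+j/5$. The root has height $L=\lfloor\log_\sigma(B/\Lambda)\rfloor$, size $B$ and precision $1+L/5$. A node is a leaf if $\omega^4\ge\sigma^j$. In particular, every node of height $0$ is a leaf. Any other node has two children of height $j-1$, with precisions
\begin{equation}\label{eq:prec}
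\omega_1=\max\Big\{\frac\omega{\sqrt2},\,1+\frac{j-1}5\Big\},\qquad \omega_2=\frac54\omega .
\end{equation}
Their sizes, and the jump between them, are given by \eqref{eq:split}, applied to $B'$ with $\zeta_i=\omega_i^{-2}$. A leaf receives the schedule of Lemma~\ref{lem:base} with size $B'$ and $\zeta=\omega^{-2}$. An inner node receives $\pi_1\J(a)\pi_2$, where $\pi_1,\pi_2$ are the schedules of its children.

\emph{Certification.} A node of height $j$ has size $B'\ge\Lambda\sigma^j$. It also has $\omega^4\le6\sigma^j$. For the root this holds because $(1+L/5)^4\le e^{4L/5}\le\sigma^L$. Any other node has at most $\frac54$ times the precision of its parent, which is not a leaf, so $\omega^4\le(\frac54)^4\sigma^{j+1}\le6\sigma^j$. Hence $B'\ge10^4\lambda\omega^4$, and Lemma~\ref{lem:base} applies at every leaf. At an inner node,
\[
\zeta_2+\zeta_1/\sigma^2\le(16/25+2/\sigma^2)\,\omega^{-2}\le\omega^{-2}.
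\]
By Lemma~\ref{lem:split} and induction, every node is $(B',e^{-1/\omega^2}B'^2)$-certified. At the root, $e^{-1/\omega^2}\ge1/3$.

\emph{Full steps.} There is one full step for each inner node, so there are at most $2^L-1\le(B/\Lambda)^q-1$. Each of them directly follows a different leaf, and every leaf has at least $(\Lambda-2)/\alpha\ge100/\alpha$ iterations. So the schedule is economical.

\emph{Length.} By \eqref{eq:split} and \eqref{eq:prec}, a child of a node of height $j$ and size $B'$ has size at most
\[
\frac{B'}\sigma\Big(1+\Big(1+\frac{j-1}5\Big)^{-2}+\sigma^{-j}\Big).
\]
The product of the brackets over $j\ge1$ converges. Thus every node of height $j$ has size $B'\lesssim\Lambda\sigma^j$. A jump at height $j$ therefore has length $\lesssim(j+1)\Lambda/\alpha$. There are at most $2^{L-j}$ such jumps, so all jumps together have length $\lesssim2^L\Lambda/\alpha$.

Let $U_j$ be the sum of the precisions of all nodes of height $j$, divided by $2^{L-j}$. By \eqref{eq:prec}, $\omega_1+\omega_2\le1.96\,\omega+j$, so $U_{j-1}\le0.98\,U_j+j$. Since $U_L\le L+1$,
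\[
U_j\le\sum_{i\ge j}0.98^{\,i-j}(i+1)\lesssim j+1 .
\]
A leaf of height $j$ has length at most $2B'/\alpha\lesssim\Lambda\sigma^j/\alpha\le\Lambda\sigma^{3j/4}\omega/\alpha$. Since $\sigma^{3/4}<1.94$, the total length of the leaves is
\[
\lesssim\frac\Lambda\alpha\sum_{j=0}^L\sigma^{3j/4}2^{L-j}U_j\lesssim\frac{2^L\Lambda}\alpha\sum_{j\ge0}0.97^{\,j}(j+1)\lesssim\frac{2^L\Lambda}\alpha .
\]
The bound $2^L\le(B/\Lambda)^q$ completes the proof.
\end{proof}

For part (iii) of the theorem we also need to control the iterates inside a tree.

\begin{lemma}\label{lem:inside}
If $\pi(B,\Lambda)$ is started at $x\in\dom F$, then each of its iterates satisfies
\[
\Exp F(x_k)\le F(x)+4B^2D(x)/\alpha .
\]
\end{lemma}

\begin{proof}
Short steps do not increase $\Exp F$, so we may assume that $x_k$ is produced by a full step. Follow the path from the root to the node that owns this step. List the nodes at which the path enters the second child, and then the node itself. Let $\pi_i$ and $\J(a_i)$, $i=1,\dots,\nu$, be the first children and the jumps of the listed nodes. The part of the schedule before our full step is $\pi_1\J(a_1)\cdots\J(a_{\nu-1})\pi_\nu$. Each $\pi_i$ is $(B_i,Q_i)$-certified with $Q_i\ge a_i^2$, by Lemma~\ref{lem:split}. The rule for adding sizes in Lemma~\ref{lem:glue} gives $\sum_i(B_i-2+a_i)\le B-2$.

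Let $z_i$ be the output of $\pi_i$, and put $\Delta_i=F(x)-\Exp F(z_i)$ and $\Delta=\max\{0,\Delta_1,\dots,\Delta_\nu\}$. Chaining \eqref{eq:cert} and \eqref{eq:jump} up to $z_i$, with $y=x$, gives
\begin{equation}\label{eq:chain}
\tfrac12\Exp\|z_i-x\|^2+Q_i\Exp D(z_i)-\Delta_i\le(B-2)\Delta .
\end{equation}
In particular, each of the first two terms is at most $B\Delta$. Inequality \eqref{eq:full} with $\gamma=2B$ and $y=z_i$ now gives $2B\Delta_i\le B\Delta+4B^2D(x)$ for all $i$. Hence $\Delta\le4BD(x)$. By \eqref{eq:rise} and \eqref{eq:chain},
\[
\Exp F(x_k)-F(x)\le-\Delta_\nu+\frac{Q_\nu}\alpha\Exp D(z_\nu)\le B\Delta+\Big(\frac1\alpha-1\Big)B\Delta\le\frac{4B^2}\alpha D(x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) Begin with a ramp of length $\lceil K/2\rceil$. By \eqref{eq:ramp}, its output $z$ satisfies
\[
\Exp W(z)\le W':=\tfrac12\|x_0-x_*\|^2+e^{-\alpha K/2}\xi(x_0).
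\]
Put $T=\alpha\lfloor K/2\rfloor$ and $m'=(1+m)/(6c_0C_1)$, and note that $1+T\ge(1+\alpha K)/2$. If $m'\le1$, finish with unit steps. Then $1+m\lesssim1$, and \eqref{eq:unitk} gives \eqref{eq:main1}.

If $m'>1$, then $K\ge m\ge2$ and $T\ge\alpha K/3\ge(1+m)\lambda/6\ge1$. Set
\[
\Lambda=\frac T{C_1m'}\ge c_0\lambda,\qquad B=\Lambda(m')^s=\frac{T(m')^{s-1}}{C_1}.
\]
The schedule $\pi(B,\Lambda)$ has at most $C_1\Lambda m'/\alpha=\lfloor K/2\rfloor$ iterations, and at most $m'-1\le m$ of them are full. Run it, and fill the remaining iterations with unit steps. By \eqref{eq:certstar}, $\Exp\xi(x_K)\le W'/(B-1)$, which gives \eqref{eq:main1}. For $m=\lfloor\alpha K/\lambda\rfloor$ we have $1+m\ge(1+\alpha K)/(2\lambda)$, which gives the last claim.

\medskip
(ii) Let $\Lambda=c_0\lambda$. If $4\kappa<\Lambda$, use unit steps. By \eqref{eq:unit} and \eqref{eq:growth}, each multiplies $\Exp W$ by at most $1-\alpha/\kappa$. Since $\kappa\le\Lambda^{1-q}\kappa^q$, this gives \eqref{eq:main2}.

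Otherwise consider $\pi(4\kappa,\Lambda)$, whose length $P$ satisfies $P\lesssim\lambda^{1-q}\kappa^q/\alpha$. By \eqref{eq:growth} and \eqref{eq:certstar}, it multiplies $\Exp W$ by at most $\kappa/(4\kappa-1)\le1/3$. Repeat it $\lfloor K/P\rfloor$ times and finish with unit steps. Then $\Exp\xi(x_K)\le3^{-\lfloor K/P\rfloor}W(x_0)\le3e^{-K/P}W(x_0)$.

\medskip
(iii) Following the idea of \cite{ZLDC}, we concatenate schedules of slowly growing size. Let $\Lambda=c_0\lambda$ and $B_j=\max\{\Lambda,\alpha j\}$. Take $K_0=\lceil2\Lambda/\alpha\rceil$ unit steps, and then run the stages $\pi(B_1,\Lambda),\pi(B_2,\Lambda),\dots$ in order.

The first stage is a single leaf, so it consists of at most $K_0$ short steps. Up to its end we have $\Exp\xi(x_k)\le W(x_0)/(1+\alpha k/2)$ by \eqref{eq:unitk}, and also $\alpha^2k/\lambda^2\lesssim1$. So \eqref{eq:main3} holds in this range.

Now fix $j\ge1$ and put $T_j=2+\sum_{i\le j}(B_i-2)$. Since $B_i-2\ge B_i/2\ge iB_j/(2j)$, we have $T_j\ge jB_j/4$. Glue the first $j$ stages from right to left, using Lemma~\ref{lem:glue} with $a=0$. When a stage is placed in front of $i$ later ones, the size is multiplied by $1+t$ for some $0\le t\le1/i$, because the sizes are nondecreasing. At the same time $Q$ is multiplied by $1+2t$. Thus the ratio of $Q$ to the squared size is multiplied by
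\[
\frac{1+2t}{(1+t)^2}\ge1-\frac1{(i+1)^2}.
\]
The product of these factors is at least $1/2$, so the first $j$ stages form a $(T_j,T_j^2/6)$-certified schedule. By \eqref{eq:unitk} and \eqref{eq:certstar}, their output $X_j$ satisfies
\[
\Exp\xi(X_j)\le\frac{W(x_0)}{T_j-1},\qquad \Exp D(X_j)\le\frac{6W(x_0)}{T_j^2}.
\]

Let $x_k$ belong to stage $j+1$. If $B_{j+1}=\Lambda$, this stage contains only short steps. Otherwise $B_{j+1}^2/\alpha=(j+1)B_{j+1}\le4jB_j\le16T_j$, and we apply Lemma~\ref{lem:inside} conditionally on $X_j$. In both cases
\begin{equation}\label{eq:any}
\Exp\xi(x_k)\lesssim W(x_0)/T_j .
\end{equation}
Finally, put $b=B_j/\Lambda\ge1$. Lemma~\ref{lem:tree} gives $1+\alpha k\lesssim j\Lambda b^q$. As $\alpha j\le\Lambda b$, this implies $1+\alpha^2k/\lambda^2\lesssim b^{1+q}$. Since $r-1=(1-q)/(1+q)$,
\[
(1+\alpha k)(1+\alpha^2k/\lambda^2)^{r-1}\lesssim j\Lambda b^qb^{1-q}=jB_j\le4T_j .
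\]
Together with \eqref{eq:any}, this proves \eqref{eq:main3}.
\end{proof}

\section{High probability convergence result}\label{sec:hp}

The faster rates carry over to high probability bounds, with no assumption on the levelsets. In the convex case we use the multiple run strategy of \cite{RT14,TTR}.

\begin{corollary}
Let $0<\epsilon<W(x_0)$ and $0<\rho<1$. A point $x$ with $\Prob(F(x)-F_*<\epsilon)\ge1-\rho$ is obtained
\begin{itemize}
\item[(i)] as the best output of $\lceil\log(1/\rho)\rceil$ independent runs, each of length $K\lesssim\alpha^{-1}\lambda^{1-q}(W(x_0)/\epsilon)^q$;
\item[(ii)] if $\mu_f+\mu_\Psi>0$, as the output of one run of length $K\lesssim\alpha^{-1}\lambda^{1-q}\kappa^q\log\big(3W(x_0)/(\epsilon\rho)\big)$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), Theorem~\ref{thm:main}(i) gives $\Exp\xi(x_K)\le\epsilon/e$ for some $K$ of the stated size. By Markov's inequality each run fails with probability at most $1/e$, so all runs fail with probability at most $\rho$. For (ii), choose $K$ so that the right side of \eqref{eq:main2} is at most $\epsilon\rho$, and apply Markov's inequality.
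\end{proof}

The corresponding bounds in \cite{TTR} are linear in $W(x_0)/\epsilon$ and in $\kappa$.

\section{Discussion}\label{sec:disc}

\subsection{Comparison of the convergence rate results}

The order of \eqref{eq:old} cannot be improved while the parameters of PCDM are kept fixed.

\begin{example}[Tightness of \eqref{eq:old} for unit steps]
Let $\hatS$ be uniform, $\Psi=0$ and $f(x)=\frac c2\|x\|_v^2$ with $c=1/(4+4\alpha k)$. Then \eqref{eq:eso} holds, and $k$ unit steps give
\[
\Exp\xi(x_k)=(1-2\alpha c+\alpha c^2)^k\xi(x_0)\ge\frac{\xi(x_0)}2\ge\frac{W(x_0)}{10(1+\alpha k)}.
\]
\end{example}

\paragraph{Comparison in the convex case.}
Up to an absolute constant, \eqref{eq:main1} and \eqref{eq:main3} are never worse than \eqref{eq:old}, and their ratios to \eqref{eq:old} tend to zero polynomially in the number of iterations. In \eqref{eq:main1}, $m$ full steps gain a factor of order $m^{s-1}$.

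One could instead spend the same work on $\alpha K$ steps of the proximal gradient method with silver stepsizes. Under Assumption~\ref{as:eso} the Lipschitz constant of $\nabla f$ can be as large as $1/\alpha$, and then \cite[Theorem~1]{BA} gives a bound of order $\alpha^{-1}\|x_0-x_*\|^2/(\alpha K)^s$. Apart from the geometrically decaying term, our bound replaces the factor $\alpha^{-1}$ by $\lambda^{s-1}\le\log^{0.55}(e/\alpha)$. For serial uniform sampling, $n$ is replaced by $\log^{0.55}(en)$. Thus the gain from coordinate stepsizes and the gain from long steps are obtained together.

\paragraph{Comparison in the strongly convex case.}
The contraction factor in \cite[Theorem~3(ii)]{TTR} is $1-2\alpha\mu/(1+\mu_f+2\mu_\Psi)$, which is at least $1-2\alpha/\kappa$. For $\kappa\ge\lambda$, the bound \eqref{eq:main2} therefore reduces the number of iterations by a factor of order $(\kappa/\lambda)^{1-q}$.

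\subsection{Optimality of the exponents}

For $\eta=(\eta_0,\dots,\eta_{k-1})\in\R_+^k$, consider gradient descent $z_{j+1}=z_j-\eta_j\nabla\phi(z_j)$ and define
\[
\mathcal E(\eta)=\sup\frac{\phi(z_k)-\phi(z_*)}{\|z_0-z_*\|_2^2}.
\]
The supremum is over all dimensions $d$, all convex $\phi:\R^d\to\R$ with $1$-Lipschitz gradient, all minimizers $z_*$, and all $z_0\ne z_*$. We use two results from Jeong and Hong \cite{JH}, who credit the second to Li.
\begin{itemize}
\item[(L1)] There is an absolute constant $c>0$ such that $\mathcal E(\eta)\ge ck^{-s}$ for all $k\ge1$ and $\eta\in\R_+^k$.
\item[(L2)] If $r'>r$, no infinite nonnegative sequence satisfies $\mathcal E(\eta_0,\dots,\eta_{k-1})=O(k^{-r'})$.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $\hatS$ be a uniform sampling with $|\hatS|=\tau$ almost surely, for instance the $\tau$-nice sampling. Fix any schedule, economical or not. Let $e_k$ be the supremum of $\Exp\xi(x_k)/\|x_0-x_*\|^2$ over all problems with $n$ blocks that satisfy Assumptions~\ref{as:convex} and~\ref{as:eso}, and all $x_0\ne x_*$ with $W(x_0)\le\|x_0-x_*\|^2/\alpha$. Then
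\[
e_k\ge\frac c{\alpha k^s}\qquad(k\ge1).
\]
If the schedule is infinite and $r'>r$, then $e_k$ is not $O(k^{-r'})$.
\end{theorem}

\begin{proof}
Given $\phi$, $z_0$ and $z_*$ as above, take $n$ blocks equal to $\R^d$ with the standard norm, and let
\[
f(x)=\frac1\tau\phi\Big(\sum_{i=1}^nx\ii\Big),\qquad \Psi=0,\qquad x_0\ii=\frac{z_0}n,\qquad x_*\ii=\frac{z_*}n .
\]
For $|S|=\tau$ we have $\|\sum_{i\in S}h\ii\|_2^2\le\tau\sum_{i\in S}\|h\ii\|_2^2$, so \eqref{eq:eso} holds with $v_i=1$. Put $z_k=\sum_ix_k\ii$. Every block of $\nabla f(x_k)$ equals $\nabla\phi(z_k)/\tau$. Hence, whichever sets are drawn, $z_k$ follows gradient descent on $\phi$, with $\eta_k=\gamma_k$ at sampled steps and $\eta_k=\gamma_k/\alpha$ at full steps. Moreover
\[
\|x_0-x_*\|^2=\frac{\|z_0-z_*\|_2^2}n,\qquad \xi(x_k)=\frac{\phi(z_k)-\phi(z_*)}\tau,\qquad \xi(x_0)\le\frac{\|x_0-x_*\|^2}{2\alpha}.
\]
So the problem belongs to the stated class, and $e_k\ge\mathcal E(\eta_0,\dots,\eta_{k-1})/\alpha$. Both claims follow from (L1) and (L2).
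\end{proof}

\subsection{Limitations}

Theorem~\ref{thm:lower} settles the exponents for each fixed $\alpha$, but not the dependence on $\alpha$: for large $K$, the upper and lower bounds differ by a factor of order $(\lambda/\alpha)^{s-1}$. It does not cover random or adaptive stepsizes. The constant $C$ produced by our proof is large, and we make no claim about practical performance. Finally, the results concern the memoryless update of PCDM. As with gradient descent, methods that add momentum \cite{FR,LLX} remain faster in the worst case.

\end{document}
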